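\documentclass[11pt]{article}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{amsmath, amsthm, amssymb, algorithm, algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Finding a nearly optimal block for the\\subspace constrained randomized Kaczmarz method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subspace constrained randomized Kaczmarz method of Lok and Rebrova keeps a block of equations satisfied at every iterate. A block can help by removing large singular values or by lifting small ones. Existing selection guarantees capture only the first effect, and can fall arbitrarily far short of the best block. We ask whether one can efficiently compete with the best block of $k$ rows. For every $m\times n$ matrix of full column rank, we find $O((m-n+1)k/\varepsilon)$ rows whose convergence rate is at least $1-\varepsilon$ times this optimum. A second algorithm, with $O((m-n+1)k/\varepsilon^3)$ rows, competes with the best joint choice of block and sampling distribution. For the standard sampling distribution, the factor $m-n+1$ is unnecessary on Gaussian data. It cannot be removed in general: at aspect ratio $1+\varepsilon$, it is NP-hard to decide whether some $\varepsilon n$ rows give a rate of order $1/n$ or every $(1-\varepsilon)n$ rows give an exponentially small rate.
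\end{abstract}

\section{Introduction}

Iterative solvers for a large linear system $Ax=b$ often become much faster once a small part of the problem is handled directly. To benefit from this, one has to identify the right part.

The randomized Kaczmarz (RK) method~\cite{SV09} projects the current iterate onto one random equation at a time. Lok and Rebrova~\cite{LR24} introduced the \emph{subspace constrained randomized Kaczmarz (SCRK) method}, in which a fixed \emph{block} $S$ of equations holds at every iterate. Let $P_S$ be the orthogonal projector onto the null space of the rows in $S$. Starting from a solution of these equations, SCRK draws a row $a_j$ with probability proportional to $\|P_Sa_j\|^2$ and sets
\begin{equation}\label{eq:update}
x^{i+1}=x^i+\frac{b_j-a_j^\T x^i}{\|P_Sa_j\|^2}\,P_Sa_j .
\end{equation}
By~\cite[Theorem 1.1]{LR24}, the iterates approach the solution $x^*$ with
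\begin{equation}\label{eq:rate}
\E\|x^i-x^*\|^2\le(1-\rho(S))^i\|x^0-x^*\|^2,\qquad \rho(S):=\frac{\sigma_{\min}^+(AP_S)^2}{\|AP_S\|_F^2}.
\end{equation}

Lok and Rebrova observe that a block can improve $\rho(S)$ through its numerator or through its denominator~\cite[Examples 3.10 and 3.11]{LR24}. They use low-rank approximation to find blocks of the second kind. Their guarantee~\cite[Corollary 3.16]{LR24}, like the later one in~\cite{LR25}, has the form
\begin{equation}\label{eq:old}
\rho(S)\gtrsim\frac{\sigma_{\min}(A)^2}{\sum_{i>k}\sigma_i(A)^2},
\end{equation}
so it forgoes any gain in the numerator. The resulting loss is unbounded.

\begin{example}\label{ex:pair}
Replace the second row of the $n\times n$ identity matrix by $(\sqrt{1-\eta^2},\eta,0,\dots,0)$, where $\eta>0$ is small. Then $\rho(\{1,2\})=1/(n-2)$, while every block of at most $n-3$ rows that omits row $1$ or row $2$ has $\rho(S)\le\eta^2$. The good block has almost no volume, so rules designed for low-rank approximation avoid it. Pivoted QR does not take both rows in its first $n-3$ steps. Volume sampling and randomly pivoted Cholesky take both with a probability that vanishes as $\eta\to0$.
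\end{example}

In this paper, we ask whether one can efficiently find a small block that is nearly as good as the best block of $k$ rows. We show that (a) \emph{this is possible for every matrix with $O((m-n+1)k)$ rows, even if the competitor also optimizes its sampling distribution}; and (b) \emph{a dependence on the number $m-n$ of redundant equations is unavoidable unless $\mathrm{P}=\mathrm{NP}$}.

\subsection{Setup and notation}

The system is consistent, and $A\in\R^{m\times n}$ has rank $n$ and rows $a_1,\dots,a_m$. We write $s:=m-n$ and fix an integer $1\le k<n$. Singular values are listed in decreasing order, and $\sigma_{\min}^+$ is the smallest nonzero one. For $S\subseteq[m]$, we denote by $A_S$ the row submatrix, by $y_S$ the subvector of $y$, and by $E_S$ the projector of $\R^m$ onto the coordinates in $S$. Let
\[
F(S):=\|AP_S\|_F^2,\qquad \lambda(S):=\sigma_{\min}^+(AP_S)^2=\min_{z\in\Null(A_S),\,\|z\|=1}\|Az\|^2 .
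\]
Enlarging $S$ can only decrease $F(S)$ and increase $\lambda(S)$.

If the row in~\eqref{eq:update} is drawn from another distribution $p$ on $\{j:P_Sa_j\ne0\}$, the rate is
\[
\rho(S,p):=\min_{z\in\Null(A_S),\,\|z\|=1}\ \sum_j p_j\frac{(a_j^\T z)^2}{\|P_Sa_j\|^2}.
\]
The bound~\eqref{eq:rate} holds with this rate. Conversely, if the initial error is a minimizer $z$, then the mean error after $i$ steps is $(1-\rho(S,p))^iz$. Thus the rate determines the worst-case iteration count up to a factor of two. A block of rank $n$ solves the system outright, and we assign it $\lambda=\rho=\infty$. Our benchmarks are
\[
\lambda_k:=\max_{|S|\le k}\lambda(S),\qquad \rho_k:=\max_{|S|\le k}\rho(S),\qquad \rho_k^*:=\max_{|S|\le k}\max_p\rho(S,p).
\]

\subsection{Methods and main results}

\subsubsection{The bottom pivoting method}

Let $N_S$ be the orthogonal projector onto $\{v\in\R^m:v_S=0,\ v^\T AP_S=0\}$, the space of linear dependencies among the projected rows outside $S$. Algorithm~\ref{alg:pivot} scores each row by its leverage in this space, augmented by the slowest left singular vector. A row joins the block when its accumulated score reaches one.

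\begin{algorithm}[!htb]
\caption{Bottom pivoting}\label{alg:pivot}
\begin{algorithmic}[1]
\Procedure{BottomPivot}{$A,S,t$}
\State \textbf{initialize} $u=0\in\R^m$
\For{$t$ rounds, or until $\rank A_S=n$}
\State $y=$ a unit left singular vector of $AP_S$ for $\sigma_{\min}^+(AP_S)$
\State $\pi=\diag(N_S+yy^\T)/\tr(N_S+yy^\T)$ \Comment{$\pi$ vanishes on $S$}
\State $\theta=\min\{(1-u_j)/\pi_j:\pi_j>0\}$, attained at $j^*$
\State $u\gets u+\theta\pi$, \ $S\gets S\cup\{j^*\}$
\EndFor
\State \textbf{return} $S$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Starting from a block chosen for low-rank approximation, this rule upgrades the numerator of~\eqref{eq:old} to nearly the best value that $k$ rows can achieve.

\begin{theorem}\label{thm:main}
For every $A$ and $\varepsilon\in(0,1)$, deterministic volume selection (Theorem~\ref{thm:vol}) followed by Algorithm~\ref{alg:pivot} returns a block $S$ of at most $(s+2)k/\varepsilon$ rows with
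\[
\rho(S)\ \ge\ (1-\varepsilon)^2\,\frac{\lambda_k}{\sum_{i>k}\sigma_i(A)^2}\ \ge\ (1-\varepsilon)^2\rho_k .
\]
The procedure uses polynomially many arithmetic operations and one SVD per round.
\end{theorem}

For square systems, $2k/\varepsilon$ rows suffice. This case also covers the choice of pivots in subspace-constrained coordinate descent for a positive definite matrix $AA^\T$, whose rate bound in~\cite{LR25} is exactly $\rho(S)$.

\medskip
\textbf{Selection at the cost of a solve.}
The SVDs can be replaced by Kaczmarz iterations. For a square system and $2\le k\le\sqrt n$, given $\rho_k$ up to a constant factor, we find $O(k)$ rows with rate $\Omega(\rho_k)$ in $O(kn\rho_k^{-1}\log^2n)$ flops (Theorem~\ref{thm:fast}). Up to logarithms, this is the cost of running SCRK with the best block known in advance, at $O(kn)$ flops per step~\cite[Remark 1.3]{LR24}.

\medskip
\textbf{Tall random systems.}
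Theorem~\ref{thm:main} is informative for square and almost-square systems. If $A$ is a Gaussian matrix times an arbitrary invertible matrix, a variant of Algorithm~\ref{alg:pivot} needs only $O(k/\varepsilon)$ rows, even when $m\gg n$ (Theorem~\ref{thm:gauss}).

\subsubsection{The reweighted selection method}

The benchmark $\rho_k^*$ can be much larger than $\rho_k$. In Example~\ref{ex:pair}, $\rho_1\le\eta^2$, but $S=\{1\}$ with uniform sampling has rate $1/(n-1)$. Competing with $\rho_k^*$ is harder because the numerator and denominator no longer separate: the block determines which rows can be weighted heavily. Our second method (Algorithm~\ref{alg:joint}) searches over row weights first and extracts the block at the end.

\begin{theorem}\label{thm:joint}
Given a rational matrix $A$, an integer $k$ and a rational $\varepsilon\in(0,1)$, one can compute a block $S$ and a distribution $p$ with
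\[
|S|=O\big((s+1)k/\varepsilon^3\big)\qquad\text{and}\qquad\rho(S,p)\ge(1-\varepsilon)\rho_k^*,
\]
deterministically and in time polynomial in the input length and $1/\varepsilon$.
\end{theorem}

\subsubsection{Hardness for overdetermined systems}

Once a small constant fraction of the equations is redundant, no comparable guarantee is possible unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
For each fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish the following cases for a full-rank matrix $A\in\mathbb{Q}^{m\times n}$ with $n\le m\le(1+\varepsilon)n$:
\begin{enumerate}
\item[(i)] some block of at most $\varepsilon n$ rows has $\rho(S)\ge1/(4n)$;
\item[(ii)] every block of at most $(1-\varepsilon)n$ rows has $\rho(S,p)\le2^{-n}$ for every $p$.
\end{enumerate}
\end{theorem}

\subsection{Organization}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:pivot} proves Theorem~\ref{thm:main} and develops its two variants. Section~\ref{sec:joint} proves Theorem~\ref{thm:joint}, and Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}. Section~\ref{sec:end} describes what remains open.

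\section{Related works}\label{sec:related}

\paragraph{Subspace constrained methods}
The framework of~\cite{LR24} has been extended to coordinate descent and sketch-and-project~\cite{LR25}, and to other sketched and Krylov iterations~\cite{SQHX26}. Closest to our question, Sun, Qi, Han and Xie~\cite[Section 3.2]{SQHX26} identify the scaled condition number $\rho(S)^{-1/2}$ as the natural objective. They set it aside as computationally challenging and minimize $F(S)$ in its place. We know of no earlier approximation guarantee or hardness proof for this objective. The small singular values are also left in place by solvers that remove large spectral outliers, such as~\cite{DY24}.

\paragraph{Row subset selection}
Making $F(S)$ small is the classical subset selection problem~\cite{DR10,GS12,BDM14,CETW25}, and we use its solutions as subroutines. Another line of work gives algorithms~\cite{AB13} and hardness results~\cite{IS25} for making the selected submatrix well conditioned. Our objective concerns the system that remains, and Example~\ref{ex:pair} shows that the selected submatrix may have to be nearly singular.

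For square $A$, Algorithm~\ref{alg:pivot} deletes columns of $A^{-1}$ to reduce its norm. In this form it is a version of the spectral filter of robust statistics~\cite{DK23}. Its accounting follows the primal--dual method for covering problems~\cite{BE81}.

\paragraph{Optimized sampling}
For a fixed block, the best distribution solves a semidefinite program, as is known for RK~\cite{DSP14,GR15}. Algorithm~\ref{alg:joint} solves such programs with costs given by ridge leverage scores~\cite{AM15}, in the manner of the log-det heuristic for rank minimization~\cite{FHB03}. We add a barrier for the left null space and prove that every stopping point is competitive with the global optimum.

\paragraph{Inconsistent linear equations}
Minimizing the number of violated equations in $s$ unknowns is hard to approximate~\cite{ABSS97,AK98,GR09}, and our lower bounds are reductions from this problem. It has an elementary $(s+1)$-approximation, which repeatedly discards a minimal inconsistent subsystem. Theorems~\ref{thm:main} and~\ref{thm:joint} can be viewed as spectral extensions of that guarantee.

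\section{Analysis of the bottom pivoting method}\label{sec:pivot}

Throughout this section, $S^*$ is a block of at most $k$ rows, and $\pi(S^*):=\sum_{j\in S^*}\pi_j$. Let $G_S:=AP_SA^\T$, and let $\Pi_S$ be the orthogonal projector onto $\Range(AP_S)$. Then
\begin{equation}\label{eq:split}
I=E_S+N_S+\Pi_S,\qquad s_S:=\rank N_S=s-(|S|-\rank A_S).
\end{equation}
In particular, $s_S\le s$, and $s_S$ cannot increase when $S$ grows.

\subsection{Locating the optimal block and proof of Theorem~\ref{thm:main}}

The first lemma shows that the bottom of the spectrum of $G_S$ carries mass on every block with a larger value of $\lambda$.

\begin{lemma}\label{lem:key}
For every block $S$, we have $\Pi_{S\cup S^*}\preceq G_S/\lambda(S^*)$. Consequently, if $0\preceq X\preceq I-E_S$, then
\[
\sum_{j\in S^*}X_{jj}\ \ge\ \tr X-s_S-\frac{\tr(XG_S)}{\lambda(S^*)} .
\]
\end{lemma}

\begin{proof}
Let $S'=S\cup S^*$. Since $P_S\succeq P_{S'}$ and $\lambda(S')\ge\lambda(S^*)$, we have $G_S\succeq G_{S'}\succeq\lambda(S^*)\Pi_{S'}$. Now multiply~\eqref{eq:split} for $S'$ by $X$ and take traces. The first term is $\sum_{j\in S^*}X_{jj}$, because $X$ vanishes on $S$. The second is at most $s_{S'}\le s_S$, and the third is at most $\tr(XG_S)/\lambda(S^*)$.
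\end{proof}

Next, the scores cannot favor a small set for many rounds.

\begin{lemma}\label{lem:charge}
Run Algorithm~\ref{alg:pivot} with any rule that assigns to $S$ a probability vector $\pi$ vanishing on $S$. Suppose that it visits blocks $S_0\subset\dots\subset S_t$ of rank less than $n$, and that $\pi(S^*)\ge\gamma\ge0$ at each of them. Then $\gamma(t+1)\le k$.
\end{lemma}

\begin{proof}
Run one additional round, and call the step lengths $\theta_0,\dots,\theta_t$. At the end, $u\in[0,1]^m$ has at least $t+1$ entries equal to one, so $\sum_i\theta_i=\sum_ju_j\ge t+1$. Therefore $k\ge\sum_{j\in S^*}u_j\ge\gamma\sum_i\theta_i\ge\gamma(t+1)$.
\end{proof}

For the denominator we use derandomized volume sampling. Let $e_t$ denote the $t$th elementary symmetric polynomial.

\begin{theorem}[\cite{DR10,GS12}]\label{thm:vol}
Let $M\in\R^{m\times n}$ have squared singular values $\nu_1\ge\dots\ge\nu_n>0$, and let $1\le t<n$. A set $S$ of $t$ rows can be computed deterministically in polynomial time so that the projector $P$ onto $\Null(M_S)$ satisfies
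\[
\|MP\|_F^2\ \le\ (t+1)\frac{e_{t+1}(\nu)}{e_t(\nu)}\ \le\ \min_{0\le l\le t}\ \frac{t+1}{t+1-l}\sum_{i>l}\nu_i .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\lfloor k/\varepsilon\rfloor\ge n$, take $n$ independent rows. Otherwise Theorem~\ref{thm:vol} gives a block $S_0$ of $\lfloor k/\varepsilon\rfloor$ rows with $F(S_0)\le(1-\varepsilon)^{-1}\sum_{i>k}\sigma_i(A)^2$. Run Algorithm~\ref{alg:pivot} from $S_0$ with $t=\lfloor(s+1)k/\varepsilon\rfloor$, and let $S$ be its output.

Let $S^*$ attain $\lambda_k$, and suppose that $\lambda(S)<\lambda_k$. At the block $S_i$, the matrix $X=N_{S_i}+yy^\T$ has $\tr X=s_{S_i}+1$ and $\tr(XG_{S_i})=\lambda(S_i)\le\lambda(S)$. Lemma~\ref{lem:key} gives $\pi(S^*)\ge(1-\lambda(S)/\lambda_k)/(s+1)$. By Lemma~\ref{lem:charge},
\[
\lambda(S)\ge\Big(1-\frac{(s+1)k}{t+1}\Big)\lambda_k\ge(1-\varepsilon)\lambda_k .
\]
This bound is trivial if $\lambda(S)\ge\lambda_k$. Together with $F(S)\le F(S_0)$, it proves the first inequality. The second holds because every block of at most $k$ rows has $F\ge\sum_{i>k}\sigma_i(A)^2$, by the Eckart--Young theorem.
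\end{proof}

\subsection{Selecting the block with Kaczmarz iterations}

We use two known results.
\begin{itemize}
\item For $2\le k<n$, a randomized algorithm finds a block $S_0$ of $O(k)$ rows with $\E F(S_0)\le2\sum_{i>k}\sigma_i(A)^2$ in $O(mnk+mk^3)$ flops~\cite{BDM14}.
\item On a consistent system with matrix $M$, RK started at zero converges to the minimum-norm solution. Each step multiplies the mean squared error by at most $1-\sigma_{\min}^+(M)^2/\|M\|_F^2$~\cite{ZF13}.
\end{itemize}

\begin{theorem}\label{thm:fast}
Given $A$, $k\ge2$ and $0<\bar\rho\le\rho_k$, a randomized algorithm returns a block $S$ of $O((s+1)k)$ rows such that $\rho(S)\ge\bar\rho/48$ with probability at least $1/2$. In exact arithmetic, it uses $O\big((s+1)kn(m+1/\bar\rho)\log^2m+mk^3\big)$ flops.
\end{theorem}

\begin{proof}
Let $S^*$ attain $\rho_k$. Compute $S_0$ as above and set $\mu=\bar\rho F(S_0)/48$. If $\mu=0$, then $S_0$ has rank $n$ and we are done. By Markov's inequality, $F(S_0)\le8F(S^*)$ with probability at least $3/4$. We condition on this event, which implies $\mu\le\lambda(S^*)/6$.

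Starting from $S_0$, we perform $104(s+1)k$ rounds, each adding at most one row. Within a round, all vectors and matrices are restricted to the coordinates outside the current block $S$.

\textbf{Step 1. An ideal probe.}
Let $q=\lceil32\log(2m)\rceil$ and $\varphi(x)=\mathbb{P}(\mathrm{Bin}(q,x)\ge3q/8)$. This polynomial maps $[0,1]$ into itself and has $\varphi(1)=1$. The absolute values of its coefficients sum to at most $3^q$. By Hoeffding's inequality, $\varphi\le1/(2m)$ on $[0,1/4]$ and $\varphi\ge1-1/(2m)$ on $[1/2,1]$.

Let $Q=\mu(G_S+\mu I)^{-1}$ and $y=\varphi(Q)g$, where $g$ is standard Gaussian. Suppose that $\lambda(S)\le\mu$. Let $X$ be the part of $\varphi(Q)^2$ on the eigenspaces of $G_S$ with eigenvalue below $3\mu$. Then $\tr X=s_S+\alpha$ for some $\alpha\ge1/2$, and $\tr(XG_S)\le3\mu\alpha$. By Lemma~\ref{lem:key} and the bounds on $\varphi$,
\[
\E\|y_{S^*}\|^2\ge\alpha/2,\qquad \E\|y\|^2\le s+\alpha+1/2\le2(s+1)\alpha .
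\]
A centered Gaussian vector $v$ has $\E\|v\|^4\le3(\E\|v\|^2)^2$, so H\"older's inequality gives $\E\|y_{S^*}\|\ge\sqrt{\alpha/6}$.

\textbf{Step 2. Computing the probe.}
Consider the system $AP_Sz+\sqrt\mu\,\zeta=v$ in the unknowns $(z,\zeta)$. Its minimum-norm solution has $\sqrt\mu\,\zeta=Qv$ and squared norm at most $\|v\|^2/\mu$. The RK rate for this system is at least $\mu/(F(S)+m\mu)\ge1/(48/\bar\rho+m)$. Hence $O((m+1/\bar\rho)\log(1/\xi))$ steps, each costing $O(n)$ flops, compute $Qv$ with root mean square error at most $\xi\|v\|$.

Apply this $q$ times in succession, starting from $g$, with $\xi=1/(40q3^q\sqrt m)$. Since $\|Q\|\le1$, induction bounds the root mean square error in $Q^ig$ by $((1+\xi)^i-1)\sqrt m\le2q\xi\sqrt m$. Combining these vectors with the coefficients of $\varphi$ yields $\hat y$ with $(\E\|\hat y-y\|^2)^{1/2}\le1/20\le\sqrt\alpha/10$. As $\log(1/\xi)=O(\log m)$, the round costs $O(n(m+1/\bar\rho)\log^2m)$ flops, including the rank-one update of $AP_S$.

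\textbf{Step 3. Adding a row.}
Add row $j$ with probability $\hat y_j^2/\|\hat y\|^2$, and add nothing if $\hat y=0$. If $\lambda(S)\le\mu$, then by Cauchy--Schwarz a new element of $S^*$ is added with probability at least
\[
\frac{(\E\|\hat y_{S^*}\|)^2}{\E\|\hat y\|^2}\ge\frac{(1/\sqrt6-0.1)^2}{(\sqrt2+0.1)^2(s+1)}\ge\frac1{26(s+1)} .
\]
Such an addition happens at most $k$ times, so the expected number of rounds with $\lambda(S)\le\mu$ is at most $26(s+1)k$. By Markov's inequality and monotonicity, the final block has $\lambda(S)>\mu$ with probability at least $3/4$. In that case $\rho(S)\ge\mu/F(S_0)=\bar\rho/48$.
\end{proof}

\subsection{Bottom pivoting on random data}

\begin{theorem}\label{thm:gauss}
There are absolute constants $C,c>0$ such that the following holds. Let $\Omega\in\R^{m\times n}$ be standard Gaussian, let $\varepsilon\in(0,1)$, and suppose that $(k/\varepsilon)\log(em)\le cn$. With probability at least $1-4e^{-cn}$, simultaneously for all matrices $A=\Omega T$ with $T$ invertible, a variant of the procedure in Theorem~\ref{thm:main} returns at most $Ck/\varepsilon$ rows with $\rho(S)\ge(1-\varepsilon)\rho_k$.
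\end{theorem}

Since $T$ may depend on $\Omega$, it can nearly annihilate a direction spanned by $k$ particular rows, which the algorithm must then detect.

\begin{proof}
It suffices to prove the bound $(1-3\varepsilon)\rho_k$ for $\varepsilon<1/3$. Let $r=\lfloor258k/\varepsilon\rfloor$. For small $c$, we have $r\log(em)\le n/256$.

\textbf{Step 1. Principal submatrices.}
The projector $H=\Omega(\Omega^\T\Omega)^{-1}\Omega^\T$ onto $\Range(A)$ does not depend on $T$. For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the bounds $\sigma_{\max}\le\sqrt a+\sqrt b+x$ and $\sigma_{\min}\ge\sqrt a-\sqrt b-x$ fails with probability at most $e^{-x^2/2}$~\cite{DS01}. By a union bound, the following hold with probability at least $1-4e^{-n/256}$:
\begin{itemize}
\item every $\Omega_J$ with $|J|\le r$ has its singular values in $[\frac34\sqrt n,\frac54\sqrt n]$;
\item $\sigma_{\max}(\Omega)\le3\sqrt m$, and $\sigma_{\min}(\Omega)\ge\sqrt m/2$ if $m\ge16n$.
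\end{itemize}
Put $\omega=n/(16m)$. Using $H\preceq I$ when $m<16n$, we obtain
\begin{equation}\label{eq:rip}
\omega I\preceq H_{J,J}\preceq256\,\omega I\qquad\text{whenever }|J|\le r .
\end{equation}

\textbf{Step 2. Truncated scores.}
Choose $S_0$ as in the proof of Theorem~\ref{thm:main}. Run Algorithm~\ref{alg:pivot} for $t=\lfloor256k/\varepsilon\rfloor$ rounds with a different score: $\pi_j$ is proportional to $y_j^2$ on the set $J$ of the $\lceil256k/\varepsilon\rceil$ largest $|y_j|$, and is zero elsewhere.

Let $S^*$ attain $\rho_k$, and suppose that a visited block $S$ has $\lambda(S)\le(1-2\varepsilon)\lambda(S^*)$. The set $S'=S\cup S^*$ has at most $r$ elements. The orthogonal complement of $\Range(AP_{S'})$ in $\Range(A)$ is spanned by the columns of $H$ indexed by $S'$. Since $Hy=y$ and $y_S=0$, Lemma~\ref{lem:key} and~\eqref{eq:rip} give
\[
2\varepsilon\le1-y^\T\Pi_{S'}y=y_{S'}^\T H_{S',S'}^{-1}y_{S'}\le\|y_{S^*}\|^2/\omega .
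\]
Also $\|y_J\|^2\le\|H_{J,J}\|\le256\,\omega$, so $y_j^2\le\varepsilon\omega/k$ outside $J$. Hence $\|y_{S^*\cap J}\|^2\ge\varepsilon\omega$ and $\pi(S^*)\ge\varepsilon/256$.

By Lemma~\ref{lem:charge}, this cannot hold at all $t+1$ blocks. The output therefore has $\lambda(S)\ge(1-2\varepsilon)\lambda(S^*)$. It also has $F(S)\le F(S^*)/(1-\varepsilon)$, which completes the proof.
\end{proof}

\section{Analysis of the reweighted selection method}\label{sec:joint}

Rates do not change when $A$ is multiplied by a scalar, so we assume that $A$ has integer entries. Let $\Lambda=\lceil\|A\|_F\rceil^n$. The squared nonzero singular values of a row submatrix multiply to a positive integer, so these singular values lie in $[1/\Lambda,\Lambda]$. Applying this to $A_{S\cup\{j\}}$ and the vector $P_Sa_j$ in its row space shows that $\|P_Sa_j\|\ge1/\Lambda$ whenever $P_Sa_j\ne0$.

For weights $w\ge0$, write $W=\diag(w)$, $B(w)=A^\T WA$ and $\|z\|_w^2=z^\T B(w)z$. Call $w$ \emph{admissible} if $B(w)\succeq I$. Admissible weights turn any block $S$ into a method, because
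\begin{equation}\label{eq:design}
p_j\propto w_j\|P_Sa_j\|^2\qquad\text{gives}\qquad\rho(S,p)\ge\Big(\sum_jw_j\|P_Sa_j\|^2\Big)^{-1}.
\end{equation}

Given a target rate $\bar\rho\in(0,1]$, set
\[
\beta=\frac{14k}{\varepsilon^2},\qquad f=\frac{(s+1)\beta}{\varepsilon},\qquad\mu=\frac1{\bar\rho f},\qquad V=\frac{8\Lambda^6}{\varepsilon\bar\rho},\qquad w_{\max}=\lceil5mV\rceil .
\]
Here $f$ is the intended size of the block. For $w>0$ and $B=B(w)$, define
\[
c_j=a_j^\T(B+\mu I)^{-1}a_j,\qquad d=\sum_jw_jc_j,\qquad N=I-W^{1/2}AB^{-1}A^\T W^{1/2}.
\]
The numbers $w_jc_j$ are the ridge leverage scores of $W^{1/2}A$, and $N$ projects onto its left null space.

\begin{algorithm}[!htb]
\caption{Reweighted selection}\label{alg:joint}
\begin{algorithmic}[1]
\Procedure{Reweight}{$A,k,\varepsilon,\bar\rho$}
\State \textbf{initialize} $w=(\Lambda^2,\dots,\Lambda^2)$
\Loop \Comment{$c$, $d$, $N$ refer to the current $w$}
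\If{some $j$ has $w_j\le w_{\max}$ and $\beta N_{jj}>2w_jc_j+1/m$}
\State $w_j\gets2w_j$
\Else
\State minimize $c^\T v$ over admissible $v\in[0,w_{\max}]^m$, to additive error $1$
\State \textbf{if} $d>c^\T v+2\beta s+2$ \textbf{then} $w\gets(w+v)/2$ \textbf{else} exit the loop
\EndIf
\EndLoop
\State select a set $S$ of $\lceil d\rceil$ rows of $W^{1/2}A$ by Theorem~\ref{thm:vol} \Comment{A basis if $\lceil d\rceil=n$}
\State \textbf{return} $S$ and the distribution $p$ in~\eqref{eq:design}
\EndProcedure
\end{algorithmic}
\end{algorithm}

We will show that $d$ is at most about $f$ when the loop ends. Volume selection then converts this into bounds on both the size and the rate.

\subsection{A sufficient condition for cheap admissible weights}

First, we imitate the optimal pair $(S^*,p^*)$ with finite weights. Write $P_*=P_{S^*}$.

\begin{lemma}\label{lem:soft}
If $\bar\rho\le\rho_k^*$, there is an admissible $v^*\in[0,V]^m$ with $\sum_jv_j^*\|P_*a_j\|^2\le(1+\varepsilon)f\mu$.
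\end{lemma}

\begin{proof}
Let $w_j^*=p_j^*/(\bar\rho\|P_*a_j\|^2)$ if $P_*a_j\ne0$, and $w_j^*=0$ otherwise. Then $\sum_jw_j^*\|P_*a_j\|^2=f\mu$, and $\|P_*z\|\le\|P_*z\|_{w^*}$ for all $z$. Moreover $w_j^*\le p_j^*\Lambda^2/\bar\rho$, so $B(w^*)\preceq(\Lambda^4/\bar\rho)I$. Since $\|z-P_*z\|\le\Lambda\|A_{S^*}z\|$,
\[
\|z\|\le\|z\|_{w^*}+(1+\Lambda^2\bar\rho^{-1/2})\|z-P_*z\|\le\|z\|_{w^*}+2\Lambda^3\bar\rho^{-1/2}\|A_{S^*}z\| .
\]
Square this using
\begin{equation}\label{eq:young}
(x+y)^2\le(1+\varepsilon)x^2+(2/\varepsilon)y^2 .
\end{equation}
It follows that we can take $v^*=V$ on $S^*$ and $v^*=(1+\varepsilon)w^*$ elsewhere.
\end{proof}

The weights $v^*$ may be very expensive under the current costs $c$. The next lemma is the main step. It replaces the expensive entries by a moderate multiple of the current weights, which is possible because those rows have little leverage in the left null space.

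\begin{lemma}\label{lem:compare}
Let $\bar\rho\le\rho_k^*$. Suppose that $w>0$ is admissible and
\begin{equation}\label{eq:balanced}
\beta N_{jj}\le2w_jc_j+1/m\qquad\text{whenever }w_j\le w_{\max}.
\end{equation}
Then some admissible $v\in[0,w_{\max}]^m$ has $c^\T v\le(1+18\varepsilon)f$.
\end{lemma}

\begin{proof}
Let $L=\varepsilon f/k=14(s+1)/\varepsilon^2$ and $R=\{j:v_j^*>Lw_j\}$.

\textbf{Step 1. Costs on and off $R$.}
Let the columns of $Q$ be an orthonormal basis of $\Null(A_{S^*})$, and put
\[
\Delta=(B+\mu I)^{-1}-Q\big(Q^\T(B+\mu I)Q\big)^{-1}Q^\T .
\]
The subtracted matrix is at most $P_*/\mu$. Also, $(B+\mu I)^{1/2}\Delta(B+\mu I)^{1/2}$ is an orthogonal projector of rank at most $k$. So $r_j:=a_j^\T\Delta a_j\ge0$ satisfies
\[
c_j\le\|P_*a_j\|^2/\mu+r_j,\qquad\sum_jw_jr_j=\tr(B\Delta)\le k .
\]
By Lemma~\ref{lem:soft} and the definition of $R$,
\begin{equation}\label{eq:costs}
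\sum_{j\in R}w_jc_j\le\frac{(1+\varepsilon)f}{L}+k\le\frac{3k}\varepsilon,\qquad\sum_{j\notin R}v_j^*c_j\le(1+\varepsilon)f+Lk=(1+2\varepsilon)f .
\end{equation}

\textbf{Step 2. Leverage in the left null space.}
Every $j\in R$ has $w_j\le V$, so~\eqref{eq:balanced} applies to it. Hence
\begin{equation}\label{eq:nullR}
\tr N_{R,R}\le\frac{6k/\varepsilon+1}{\beta}\le\frac\varepsilon2 .
\end{equation}
For $j\notin R$, we use~\eqref{eq:balanced} and $v_j^*/w_j\le L$ if $w_j\le w_{\max}$. Otherwise we use $v_j^*/w_j\le1/m$ and $N_{jj}\le1$. Since $L\le f$ and $\beta\le f$,
\begin{equation}\label{eq:nulloff}
\sum_{j\notin R}\frac{v_j^*}{w_j}N_{jj}\le\frac{2(1+2\varepsilon)f+L}{\beta}+1\le\frac{8f}\beta=\frac{8(s+1)}\varepsilon .
\end{equation}

\textbf{Step 3. Moving a vector into $\Null(A_R)$.}
Fix $z\in\R^n$ and let $y=W^{1/2}Az$. By~\eqref{eq:nullR}, $(I-N)_{R,R}\succeq I/2$. So there is a vector $g$ supported on $R$ with $((I-N)g)_R=y_R$ and $\|g\|\le2\|y_R\|$. Since $I-N$ projects onto $\Range(W^{1/2}A)$, we can define $\delta$ by $W^{1/2}A\delta=(I-N)g$. Then $A_R(z-\delta)=0$. Admissibility of $w$ gives
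\[
\|\delta\|^2\le\|\delta\|_w^2=g^\T(I-N)g=g_R^\T y_R\le2\|y_R\|^2 .
\]
For $j\notin R$, Cauchy--Schwarz and~\eqref{eq:nullR} give
\[
w_j(a_j^\T\delta)^2=(Ng)_j^2\le N_{jj}\,g^\T Ng\le2\varepsilon N_{jj}\|y_R\|^2 .
\]
Let $v'$ equal $v^*$ off $R$ and zero on $R$. By~\eqref{eq:nulloff}, $\|\delta\|_{v'}^2\le16(s+1)\|y_R\|^2$. Since $v^*$ is admissible and $A_R(z-\delta)=0$, we also have $\|z-\delta\|\le\|z-\delta\|_{v'}$. Therefore
\begin{equation}\label{eq:repair}
\|z\|\le\|z\|_{v'}+\|\delta\|_{v'}+\|\delta\|\le\|z\|_{v'}+\sqrt{30(s+1)}\,\|y_R\| .
\end{equation}

\textbf{Step 4. The new weights.}
Set $v_j=(1+\varepsilon)v_j^*$ off $R$ and $v_j=60(s+1)w_j/\varepsilon$ on $R$. Because $\|y_R\|^2=\sum_{j\in R}w_j(a_j^\T z)^2$, inequalities~\eqref{eq:repair} and~\eqref{eq:young} show that $v$ is admissible. Its entries are at most $5V$, since $w_j<V/L$ on $R$. Finally, by~\eqref{eq:costs},
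\[
c^\T v\le(1+\varepsilon)(1+2\varepsilon)f+\frac{180(s+1)k}{\varepsilon^2}\le(1+5\varepsilon)f+13\varepsilon f .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:joint}}

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:joint} runs in time polynomial in the encoding length of its input and in $1/\varepsilon$.
\end{lemma}

\begin{proof}
The weights always remain positive, admissible and at most $2w_{\max}$. Consider the potential $\Psi=\Phi+\beta h$, where
\[
\Phi(w)=\log\det(I+B(w)/\mu),\qquad h(w)=\log\det B(w)-\sum_j\log w_j .
\]
The function $\Phi$ is concave with gradient $c$. By Cauchy--Binet,
\[
e^{h(w)}=\sum_{|J|=n}\det(A_J)^2\prod_{j\notin J}w_j^{-1}.
\]
So $h$ is nonincreasing in each weight, and $h(\theta w)=h(w)-s\log\theta$.

Doubling $w_j$ changes $\Psi$ by
\[
\log(1+w_jc_j)+\beta\log(1-N_{jj}/2)\le w_jc_j-\beta N_{jj}/2<-1/(2m).
\]
Since $(w+v)/2\ge w/2$, an averaging step changes $\Psi$ by at most $(c^\T v-d)/2+\beta s\log2<-1$. The total decrease is at most $n\log(1+\Lambda^4/\mu)+\beta s\log(2w_{\max})$, so there are polynomially many steps.

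Each minimization is a semidefinite program over a bounded set containing the cube $[\Lambda^2,w_{\max}]^m$. The ellipsoid method returns a feasible point of the required accuracy in polynomial time~\cite{GLS88}. Rounding this point up to a fixed dyadic grid preserves feasibility and keeps all encoding lengths polynomial. The final selection uses only characteristic polynomials of the rational matrices $P_SBP_S$.
\end{proof}

\begin{lemma}\label{lem:round}
The output of Algorithm~\ref{alg:joint} satisfies $\rho(S,p)\ge\bar\rho f/(d+2)$.
\end{lemma}

\begin{proof}
We may assume that $t=\lceil d\rceil<n$. Let $\nu$ list the eigenvalues of $B$, so that $d=\sum_i\nu_i/(\nu_i+\mu)$. Let $\nu^{(i)}$ be this list with $\nu_i$ deleted, and set
\[
q=\frac{e_{t+1}(\nu)}{e_t(\nu)},\qquad q_i=\frac{e_t(\nu^{(i)})}{e_{t-1}(\nu^{(i)})}.
\]
The identity $e_l(\nu)=e_l(\nu^{(i)})+\nu_ie_{l-1}(\nu^{(i)})$ and Newton's inequalities give $q\le q_i$. Hence
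\[
d\le t=\sum_i\frac{\nu_ie_{t-1}(\nu^{(i)})}{e_t(\nu)}=\sum_i\frac{\nu_i}{\nu_i+q_i}\le\sum_i\frac{\nu_i}{\nu_i+q},
\]
so $q\le\mu$. By Theorem~\ref{thm:vol}, $\sum_jw_j\|P_Sa_j\|^2\le(t+1)\mu\le(d+2)\mu$. Now apply~\eqref{eq:design}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Call a run \emph{successful} if it ends with $d+2\le(1+20\varepsilon)f$. A successful run returns $O((s+1)k/\varepsilon^3)$ rows, and its rate is at least $\bar\rho/(1+20\varepsilon)$ by Lemma~\ref{lem:round}.

Every run with $\bar\rho\le\rho_k^*$ is successful. Indeed, \eqref{eq:balanced} holds when the loop ends, so Lemma~\ref{lem:compare} and the exit condition give
\[
d+2\le(1+18\varepsilon)f+2\beta s+5\le(1+18\varepsilon)f+2\beta(s+1)=(1+20\varepsilon)f .
\]

Try $\bar\rho=(1+\varepsilon)^{-i}$ for $i=0,1,2,\dots$, and stop at the first success. Since $1/(n\Lambda^4)\le\rho(\emptyset)\le\rho_k^*\le1$, this takes polynomially many runs, and the last has $\bar\rho\ge\rho_k^*/(1+\varepsilon)$. Its rate is at least $(1-21\varepsilon)\rho_k^*$. Lemma~\ref{lem:time} bounds the running time, and replacing $\varepsilon$ by $\varepsilon/21$ completes the proof.
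\end{proof}

\section{Hardness of block selection}\label{sec:hard}

The reduction builds a matrix with one tiny singular value. A block removes it exactly when the block contains all the equations violated by some assignment in a given system.

\begin{lemma}\label{lem:reduce}
Let $Z\in\mathbb{Q}^{m\times s}$ have rank $s$, and let $g\in\mathbb{Q}^m\setminus\Range(Z)$. Let $k^*$ be the least number of nonzero entries of $g-Z\xi$ over $\xi\in\R^s$. For $n=m-s$ and rational $\delta\in(0,1)$, one can compute in polynomial time a full-rank $A\in\mathbb{Q}^{m\times n}$ such that:
\begin{enumerate}
\item[(a)] some block of $k^*$ rows has $\rho(S)\ge1/(4n)$;
\item[(b)] every block of at most $k^*-2$ rows has $\rho(S,p)\le\delta$ for every $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Gram--Schmidt, compute a rational orthogonal basis of $\Null(Z^\T)$ whose first vector is the projection of $g$ onto this space. Scale the vectors by powers of two to have norms in $[1/2,1]$, and make them the columns of $U$. Then $U^\T g$ is a nonzero multiple of the first coordinate vector $\mathbf{e}_1$. Hence $\mathbf{e}_1\in\Range(U_J^\T)$ if and only if $g-y\in\Range(Z)$ for some $y$ supported on $J$. The smallest such $J$ has $k^*$ elements.

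If $|J|<k^*$, the system $U_Jz=0$, $z_1=1$ is therefore solvable. By Cramer's rule it has a solution with $\|z\|\le\Gamma$, where $\Gamma$ is a computable integer of polynomial length that does not depend on $J$. Set $\eta=\delta/(2\Gamma)$ and $A=U\diag(\eta,1,\dots,1)$.

(a) If $\mathbf{e}_1\in\Range(U_S^\T)$, then $\Null(A_S)\subseteq\mathbf{e}_1^\perp$. On this space $\|z\|^2/4\le\|Az\|^2\le\|z\|^2$, so $\lambda(S)\ge1/4$ and $F(S)\le n$.

(b) For $|J|<k^*$ and $z$ as above, the vector $(1,\eta z_2,\dots,\eta z_n)$ lies in $\Null(A_J)$. Hence $\|(I-P_J)\mathbf{e}_1\|\le\delta/2$. Now let $|S|\le k^*-2$ and $v=P_S\mathbf{e}_1$, so that $\|v\|^2\ge3/4$. The vector $P_Sa_j$ lies in the row space of $A_{S\cup\{j\}}$. Thus, whenever it is nonzero,
\[
\frac{|a_j^\T v|}{\|P_Sa_j\|}=\frac{|(P_Sa_j)^\T\mathbf{e}_1|}{\|P_Sa_j\|}\le\|(I-P_{S\cup\{j\}})\mathbf{e}_1\|\le\frac\delta2 .
\]
Testing the definition of $\rho(S,p)$ on $v/\|v\|$ gives $\rho(S,p)\le\delta^2/3\le\delta$.
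\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Guruswami and Raghavendra~\cite{GR09} prove the following for every fixed $\gamma\in(0,1/2)$. Given $m$ linear equations with integer coefficients, it is NP-hard to decide whether some assignment satisfies at least $(1-\gamma)m$ of them, or no real assignment satisfies more than $\gamma m$.

Take $\gamma=\varepsilon/2$, and assume without loss of generality that $m\ge4/\varepsilon$. After deleting dependent columns, the instance is $Z\xi=g$ with $Z$ of full column rank $s$. Some assignment satisfies $s$ equations. So if $s>\gamma m$, or if the system is consistent, the first case holds and no reduction is needed.

Otherwise apply Lemma~\ref{lem:reduce} with $\delta=2^{-n}$. We have $m\le n/(1-\gamma)\le(1+\varepsilon)n$. In the first case $k^*\le\gamma m\le\varepsilon n$, which gives~(i). In the second case $k^*-2\ge(1-\gamma)m-2\ge(1-\varepsilon)n$, which gives~(ii).
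\end{proof}

\begin{remark}[Growth with $m-n$]\label{rem:growth}
The reduction turns $s$ unknowns into exactly $s$ redundant equations. Suppose that a polynomial-time algorithm always attains rate $\rho_k/2$ with at most $\alpha(s)k$ rows. Apply Lemma~\ref{lem:reduce} with $\delta=1/(10n)$ and run the algorithm for every $k<n$. Let $l$ be the least size of a returned block with rate above $\delta$, or $n$ if there is none. Then $k^*\le\min\{l+1,n\}\le(\alpha(s)+1)k^*$.

Approximating $k^*$ within a factor $2^{(\log N)^{1-\gamma}}$, where $N$ is the input length and $\gamma>0$ is fixed, would place NP in quasipolynomial time~\cite{ABSS97,AK98}. Unless that happens, the factors $s+2$ and $s+1$ in Theorems~\ref{thm:main} and~\ref{thm:joint} cannot be improved to $O(2^{(\log(s+2))^{1-\gamma}})$ for any $\gamma>0$.
\end{remark}

\section{Conclusion and future directions}\label{sec:end}

Both ways in which a block accelerates SCRK can be found efficiently, at a price in block size proportional to one plus the number of redundant equations. This remains true when the sampling distribution is optimized as well. With the standard sampling distribution, the price is constant on Gaussian data. At any fixed aspect ratio above one, the worst-case problem is intractable.

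Three matters are left open. We have not closed the gap between the linear dependence on $m-n$ in our algorithms and the lower bound in Remark~\ref{rem:growth}. Algorithm~\ref{alg:joint} costs more than a direct solve, so an analogue of Theorem~\ref{thm:fast} for $\rho_k^*$ would be useful. Finally, our results assume a consistent system and exact arithmetic, and we report no experiments. Since a good block can be nearly singular, its effect on rounding errors and on the noise horizon of~\cite[Theorem 3.4]{LR24} needs separate study.

\end{document}
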